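\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Shared Futures and Cache Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{future} holds a result that other threads obtain by \emph{touching} it. Work stealing is known to preserve cache locality if each future is touched once, in a structured way, or only by its creator. When futures are shared among many threads, the known bounds on cache misses grow with the number of touches, which can be proportional to the work.

We show that the number of touches need not enter the bound. It can be replaced by the \emph{arity} $h$, the largest number of futures that any spawned task takes from outside itself. We give an online scheduler that runs any computation whose sequential execution never blocks in $T_1/P+O(T_\infty)$ expected steps, with at most
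\[
(h+1)\bigl(Q_1+O(CPT_\infty^3)\bigr)
\]
expected cache misses. Here $T_1$ is the work, $T_\infty$ is the span (in which a future with $k$ touches counts $\log k$), $Q_1$ is the number of sequential misses, and each of the $P$ processors has an ideal private cache of $C$ lines. The scheduler's queue operations are not charged.

For large $P$ the factor $h+1$ is exactly optimal among schedules with linear speedup, even offline ones, whatever polynomial in the span is allowed as the additive term. Two touches per future already rule out a purely additive bound of this kind. If futures obey the scoping rule of structured concurrency, an offline schedule achieves the factor $1$, but online schedulers with linear speedup on many processors still need $\Omega(h)$.
\end{abstract}

\section{Introduction}

Futures~\cite{Halstead} allow a program to start a computation in one place and wait for its result in another. Much of their power comes from sharing: once a future exists, any number of threads can be given it. This freedom makes cache behavior hard to predict. A thread that touches an unfinished future is suspended, and by the time it resumes, its data may have left the cache.

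For fork-join programs the situation is well understood. Acar, Blelloch and Blumofe~\cite{ABB} showed that work stealing~\cite{BL,ABP} adds $O(CPT_\infty)$ expected misses to the $Q_1$ misses of the sequential execution, where $C$ is the number of lines in a cache, $P$ is the number of processors, and $T_\infty$ is the span. Their method counts \emph{deviations}, the points at which a processor departs from the sequential order, and charges $C$ misses for each. Sharper bounds are known for many divide-and-conquer algorithms~\cite{FS,CR,GNS}.

For general futures, Spoonhower et al.~\cite{SBGH} proved a tight bound of $O((P+k)T_\infty)$ deviations, where $k$ is the number of touches. Singer, Xu and Lee~\cite{SXL} gave a scheduler with $O((P\log P+k')T_\infty)$ deviations, where $k'$ is the largest number of logically parallel touches. Both $k$ and $k'$ can be proportional to the work $T_1$, and then these bounds allow every access to miss. Herlihy and Liu~\cite{HL} obtained $O(CPT_\infty^2)$ additional misses, a bound independent of the work, for structured programs in which each future is touched once, or only by its creator. They asked how far these restrictions can be weakened, and what a run-time system can do to help.

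We answer in terms of a different parameter. A \emph{task} is a thread together with all its descendant threads. The \emph{arity} $h$ of a computation is the largest number of futures that a task takes from outside. Each of them may be touched any number of times, and a task may produce any number of futures. Throughout, we assume that the sequential execution never blocks, we use ideal private caches, and we do not charge for the scheduler's bookkeeping. We make three contributions.

First, we introduce \emph{ordered work stealing}, in which each processor runs its ready nodes in sequential order and a thief takes a suffix of them. It takes $T_1/P+O(T_\infty)$ expected steps and incurs at most
\[
(h+1)\bigl(Q_1+O(CPdT_\infty^2)\bigr)
\]
expected misses, where $d\le T_\infty$ is the nesting depth of threads (Theorem~\ref{thm:main}). It knows neither $h$ nor $C$. With LRU caches of twice the size, the bound at most doubles. To our knowledge, this is the first private-cache bound for futures with arbitrarily many consumers whose overhead depends on neither the work nor the number of touches. The same scheduler matches the bounds of Herlihy and Liu on their single-touch and local-touch computations.

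Second, we show that the factor $h+1$ is optimal. On some computations of arity $h$ and logarithmic span, every schedule with speedup $\sigma$ pays a factor arbitrarily close to $h+1-h^2/\sigma$, or more (Theorem~\ref{thm:lower}). For $h=1$ these computations are structured and touch each thread at most twice. Thus the additive bound of~\cite{HL} fails for \emph{every} scheduler with speedup bounded above $1$ as soon as a second touch is allowed, and counting deviations cannot give our upper bound.

Third, we consider \emph{scoped} futures, which may be shared freely but cannot outlive their creator. An offline schedule achieves linear speedup with $O(CPT_\infty^2)$ additional misses at any arity (Theorem~\ref{thm:offline}). An online scheduler with linear speedup must still pay a factor $\Omega(h)$ when $P$ is large compared with $h^4$ (Theorem~\ref{thm:online}).

Section~\ref{sec:model} gives the model, and Section~\ref{sec:ows} gives the scheduler and its basic properties. Section~\ref{sec:arity} defines arity, and Section~\ref{sec:main} proves the matching bounds. Section~\ref{sec:other} treats local-touch, single-touch and scoped computations. Section~\ref{sec:conclusions} concludes.

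\section{Model}\label{sec:model}

We use the model of~\cite{HL} with two relaxations. A node may have any number of outgoing touch edges, and a thread need not be touched at all. The latter has the same effect as the super final node of~\cite{HL}.

\subsection{Computation DAG}

A computation is a finite DAG with $T_1$ nodes, each of which accesses at most one memory block. A \emph{thread} is a maximal chain of nodes linked by \emph{continuation edges}. The main thread begins at the \emph{root}. Every other thread is spawned by a \emph{future edge} from a node of its parent thread, called its \emph{fork}. A fork spawns one thread and has a \emph{continuation child} in its own thread. Continuation and future edges form the \emph{spawn tree}.

A \emph{touch edge} from $y$ to $x$ says that $x$ waits for a value produced at $y$. We call $y$ a \emph{future} and $x$ a \emph{touch} of $y$, or of $y$'s thread. A node has at most one incoming touch edge. As in~\cite{HL}, the two tree children of a fork are not touches. Our constructions insert empty nodes to ensure this, without further mention.

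We write $U_v$ for the subtree of the spawn tree rooted at $v$. The \emph{task} $[t]$ of a thread $t$ is the subtree rooted at its first node. The \emph{nesting depth} $d$ is the largest number of tasks that contain one node.

A node of out-degree $k$ has length $1+\log_2\max(k,1)$, and the \emph{span} $T_\infty$ is the largest total length of a path. The logarithm is the depth of a broadcast to $k$ successors. On the DAGs of~\cite{HL}, where $k\le2$, this is the usual span up to a factor of $2$. Every path has at most $T_\infty$ nodes, so $d\le T_\infty$.

The \emph{sequential order} $<$ is the preorder of the spawn tree in which a future thread precedes the continuation of its fork. \emph{Interval} always refers to this order. In particular, each $U_v$ is an interval. We assume throughout that
\[
y<x\quad\text{for every touch edge from $y$ to $x$.}
\]
In other words, the program never blocks if spawns are run as procedure calls. Structured single-touch and local-touch computations have this property~\cite{HL}.

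\subsection{Schedules and Caches}

A schedule proceeds in steps. In each step, each of $P$ processors executes at most one node. Each node is executed once, in a later step than its parents. We write $T_P$ for the number of steps, and call $T_1/T_P$ the \emph{speedup}.

We regard the executions within a step as taking effect one at a time, in any order. A node is \emph{enabled} by the last of its parents to be executed, and is then \emph{ready} until it is executed itself. A touch is \emph{blocked} if it is not enabled by its tree parent.

A node is \emph{exposed} if it is the root or its tree parent has been executed. An \emph{online} scheduler sees only exposed nodes. For each of them it sees the position in the spawn tree, the block accessed, whether the node is a fork or ends its thread, and which thread it touches, if any. An \emph{offline} schedule may depend on the whole DAG.

Each processor has an initially empty, fully associative cache of $C$ lines with optimal replacement. Caches do not interfere with one another. This is the ideal distributed cache model~\cite{FS}. We write $Q_1$ for the number of misses of the sequential execution and $Q_P$ for the total number in a parallel one. Our lower bounds hold for every replacement policy. Our upper bounds transfer to LRU because LRU with $2C$ lines incurs at most twice the misses of optimal replacement with $C$ lines~\cite{ST}.

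A node other than the root is a \emph{deviation} if the previous node executed by its processor is not its predecessor in the sequential order. Each deviation costs at most $C$ additional misses under LRU, with no increase in cache size~\cite{ABB}.

\section{Ordered Work Stealing and Cache Locality}\label{sec:ows}

Each processor keeps a queue of ready nodes, sorted in sequential order. Two ready nodes can be compared online by finding the fork at which their tree paths separate. Every ready node $v$ has a weight $\mu(v)$. Initially one queue holds the root, with weight $1$. Each step has two phases.

\begin{enumerate}
\item \emph{Steal.} Each processor with an empty queue picks one of the $P$ processors independently and uniformly at random. A victim whose queue was nonempty at the start of the step serves one of its thieves. Let its queue be $x_1<\dots<x_n$, with total weight $W$, and let $j$ be the least index with $\mu(x_1)+\dots+\mu(x_j)\ge W/2$. The thief takes $x_{\max(j,2)},\dots,x_n$. If $n=1$, the attempt fails.
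\item \emph{Execute.} Each processor with a nonempty queue removes and executes its first node $v$. If $v$ enables $k\ge1$ nodes, the processor inserts them into its own queue, each with weight $\mu(v)/(2k)$.
\end{enumerate}

Giving priority to the sequential order is the idea behind depth-first scheduling~\cite{BGM}, which has good locality on a shared cache~\cite{BG}. Narlikar~\cite{Narlikar} combined it with work stealing by keeping the deques in sequential order. Stealing half a queue is also well known~\cite{HS}. The proof below combines geometric weights, as in~\cite{ABP}, with a quadratic potential, as in~\cite{TGT}.

A queue can be stored as a search tree with subtree weights. Each node is inserted once and removed once, and each steal is one split. This costs more than a deque. Our bounds count steps, and do not charge for this bookkeeping, however many nodes are enabled at once, or for its memory traffic.

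\begin{lemma}\label{lem:steals}
Ordered work stealing makes $O(PT_\infty)$ steal attempts in expectation, and $\E[T_P]\le T_1/P+O(T_\infty)$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the sum of the squares of the total weights of the queues. Executing $v$ replaces its weight by at most $\mu(v)/2$, so neither phase increases $\Phi$.

Suppose some thief picks a nonempty queue of weight $W$. Let $a$ and $b$ be the total weights before and after $x_j$. Both are at most $W/2$. If $j=1$, the victim executes $x_1$, and both victim and thief end the step with weight at most $W/2$. If $j\ge2$, the victim ends with at most $a$. The thief executes $x_j$ and ends with at most
\[
\frac{\mu(x_j)}2+b=\frac{\mu(x_j)+b}2+\frac b2\le\frac{3W}4 .
\]
In both cases the two weights are at most $3W/4$ and sum to at most $W$. Their squares therefore sum to at most $3W^2/4$.

In a step with $r$ thieves, a given queue is picked with probability $1-(1-1/P)^r\ge r/(2P)$. So the step multiplies $\Phi$ by at most $1-r/(8P)$ in expectation. If $R$ is the number of attempts so far, then $\Phi e^{R/(8P)}$ is a nonnegative supermartingale with initial value $1$. With probability at least $1-\delta$ it never exceeds $1/\delta$.

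Every weight is at least $2^{-T_\infty}$, so $\Phi\ge4^{-T_\infty}$ before the last step. With probability at least $1-\delta$, the total number of attempts is therefore at most $P+8P(T_\infty\ln4+\ln(1/\delta))$. This gives the first claim. The second follows because in each step each processor executes a node or attempts a steal.
\end{proof}

A \emph{sweep} is the activity of a processor from the time it receives the root, or steals successfully, until its queue is next empty. The first node it executes is its \emph{start}. An execution with $S$ successful steals has $S+1$ sweeps. A sweep \emph{visits} an interval if it executes a node in it.

A processor always executes its least node, and all edges go forward. Hence \emph{every sweep executes its nodes in increasing order}. It may skip many nodes, and so deviate often. The next lemma limits how much sweeps can overlap.

\begin{lemma}\label{lem:sweeps}
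Let $I$ be an interval. For each sweep that starts before $I$ and visits $I$, consider the first node it executes in $I$. These nodes are enabled by distinct nodes, all of which lie before $I$.
\end{lemma}

\begin{proof}
We first prove the following claim.
\begin{itemize}
\item[$(*)$] Let $y<x$. Suppose that at some time a sweep holds $x$, and either holds or has executed $y$. Then $x$ is executed by the sweep that executes $y$, or by a sweep whose start lies in $(y,x]$.
\end{itemize}
A steal takes a suffix, so it cannot take $y$ and leave $x$. If $x$ and $y$ are executed by different sweeps, some steal must take $x$ from a sweep that keeps $y$ or has executed it. The stolen suffix then begins in $(y,x]$. Every later steal of $x$ takes a suffix that begins after the victim's start and no later than $x$. This proves $(*)$.

Now let a sweep start before $I$, and let $x$ be its first node in $I$. If $x$ were enabled by some $y\in I$, then by $(*)$ the same sweep would have executed $y$, contrary to the choice of $x$. So the enabler of $x$ lies before $I$. If the first nodes $y<x$ of two such sweeps had the same enabler, they would have been put in the same queue together. By $(*)$ the two sweeps would be the same.
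\end{proof}

A \emph{pass} through an interval $I$ is a sequence of nodes of $I$ that one processor executes consecutively and in increasing order. The nodes that a sweep executes in $I$ form one pass. The next lemma extends the segment argument of~\cite{ABB,FS} to segments that skip nodes.

\begin{lemma}\label{lem:passes}
Partition the sequential order into $N$ intervals. If a schedule executes each interval in at most $k$ passes, then $Q_P\le k(Q_1+CN)$. If $k=1$, it also has at most $N$ deviations.
\end{lemma}

\begin{proof}
Let $Q_1(I)$ be the number of sequential misses in $I$. A processor can serve a pass through $I$ as follows. It loads the at most $C$ blocks that the sequential cache holds on entering $I$. It then repeats the sequential loads and evictions in $I$, including those at the nodes it skips. Each node it executes finds its block in the cache, and the cost is at most $C+Q_1(I)$. Optimal replacement does no worse, since a load can be postponed until the block is needed, or omitted if it is not. Summing over passes gives the first claim. If $k=1$, only the first node of an interval can be a deviation.
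\end{proof}

\section{Computations of Bounded Arity}\label{sec:arity}

A touch edge is \emph{redundant} if its source is the tree parent of the touch or a DAG ancestor of that parent. Such a touch is never blocked.

\begin{definition}
An \emph{import} of a task is a node outside it with a non-redundant touch edge into it. The \emph{arity} of a computation is the largest number of imports of any task.
\end{definition}

An import counts once, however many threads of the task touch it. Futures that the task creates do not count, whether it uses them or hands them out. Neither do futures that must have finished before the task was spawned.

Arity can often be read from the program text. If a spawned procedure can reach outside futures only through at most $h$ arguments, each a single future whose value contains no other futures, then the arity is at most $h$. Fork-join and local-touch computations have arity $0$. A parallel loop whose iterations all read one future has arity $1$. A wavefront in which one thread spawns a task for each tile, giving it the futures of two neighbors, has arity $2$. This remains true if the tiles are parallel inside and all their threads read those futures. Arity is large when a task receives an array or tree of unfinished futures, as can happen in pipelined tree algorithms~\cite{BR}.

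Small arity does not suffice for work stealing with deques. Let the main thread spawn a future $f$ and then a binary tree of threads with $n$ leaves. Each leaf spawns, row by row, a table of threads with $2C$ rows and $k$ columns. A cell has one nonempty node, which touches the cell above it (or $f$, in the first row) and accesses a block private to its row. The arity is $1$, the span is $O(kC+\log n)$, and $Q_1=2Cn$.

Suppose, as in the lower bounds of~\cite{HL}, that a processor can be delayed, and delay the one running $f$ until a thief has reached every touch. From then on, a processor that starts a column follows it to the bottom, because each cell enables just the next one. Each column costs at least $C$ misses, for a total of $kQ_1/2$, and $k$ is arbitrary. Ordered work stealing resumes the cells row by row.

\section{Cache Locality at Arity $h$}\label{sec:main}

\subsection{Ordered Work Stealing}

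\begin{theorem}\label{thm:main}
On a computation of arity $h$ and nesting depth $d$, every execution of ordered work stealing with $S$ successful steals satisfies
\[
Q_P\le(h+1)\bigl(Q_1+2CdT_\infty(S+1)\bigr).
\]
Consequently $\E[Q_P]\le(h+1)\bigl(Q_1+O(CPdT_\infty^2)\bigr)$, while $\E[T_P]\le T_1/P+O(T_\infty)$.
\end{theorem}

\begin{proof}
Let $B$ be the set of the $S+1$ starts. Call a thread $t$ \emph{split} if $[t]$ contains a node of $B$. The main thread is split, and so is the parent of any other split thread. There are at most $d|B|$ split threads, each with at most $T_\infty$ nodes.

Partition the sequential order as follows. Each node of a split thread is an interval by itself. For each unsplit thread $t$ with a split parent, the task $[t]$ is an interval. Each interval of the second kind has its own fork in a split thread, so there are at most $2dT_\infty|B|$ intervals in all.

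A single node is executed in one pass. An unsplit task contains no start, so every sweep that visits it starts before it. The only outside nodes that can enable a node in the task are its fork and its imports. By Lemma~\ref{lem:sweeps}, at most $h+1$ sweeps visit it. Lemma~\ref{lem:passes} now gives the first bound, and Lemma~\ref{lem:steals} gives the others.
\end{proof}

The first bound does not depend on when steals occur or which proper suffixes they take, so it also holds if processors are delayed. Since the scheduler does not use $C$, the theorem holds for all cache sizes at once.

\subsection{Arbitrary Schedules}

We now show that $h+1$ passes can be necessary. The computation is a pipeline of $h$ parallel prefix computations~\cite{LF}, which the sequential order fuses into one pass over the data.

\begin{theorem}\label{thm:lower}
Fix $h,P,C\ge1$ and $0<\varepsilon<1$. There is an infinite family of computations of arity at most $h$, with $T_\infty=O(\log T_1)$ and $Q_1=\Theta(T_1)$, on which every schedule with speedup $\sigma$ satisfies
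\[
Q_P\ge\Bigl(1+h\Bigl(1-\varepsilon-\frac h\sigma\Bigr)\Bigr)Q_1 .
\]
The hidden constants depend on $h,P,C$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Let $K=\lceil PC/\varepsilon\rceil$, and let $H$ be an integer to be chosen below. We define two kinds of thread, each taking a list $p=(p_1,\dots,p_h)$ of futures.

A thread $\mathrm{Group}(p)$ has $K$ memory blocks of its own and does the following.
\begin{enumerate}
\item For $j=1,\dots,K$, it executes a node $a_{j,0}$ and spawns a thread with nodes $a_{j,1},\dots,a_{j,h}$. These $h+1$ nodes all access its $j$th block. For $\ell\ge1$, node $a_{j,\ell}$ touches $a_{j-1,\ell}$, or $p_\ell$ if $j=1$.
\item It executes chains $Z_1,\dots,Z_h$ of $H$ nodes each. For $\ell\ge2$, the first node of $Z_\ell$ touches $a_{K,\ell-1}$. The last node of $Z_\ell$ is called $s_\ell$.
\end{enumerate}
A thread $\mathrm{Tree}_k(p)$ has distinguished nodes $s_\ell$ and $r_\ell$ for $1\le\ell\le h$, and does the following.
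\begin{enumerate}
\item It spawns a \emph{relay} thread with nodes $q_1,\dots,q_h$, where $q_\ell$ touches $p_\ell$.
\item If $k=0$, it spawns $\mathrm{Group}(q)$. Otherwise it spawns $\mathrm{Tree}_{k-1}(q)$ and then $\mathrm{Tree}_{k-1}(r')$, where $r'$ is the list of $r$-nodes of the first of these two threads.
\item For $\ell=1,\dots,h$, it touches the node $s_\ell$ of each thread spawned in item 2, and then touches $q_\ell$. The last of the former touches is its own $s_\ell$, and the touch of $q_\ell$ is its own $r_\ell$.
\end{enumerate}
The main thread is $\mathrm{Tree}_k$, with a relay that touches nothing. There are $n=2^k$ groups. Only the nodes $a_{j,\ell}$ access memory.

\emph{Parameters.} All touch edges go forward, and each task imports at most one list of $h$ futures. In the sequential order the accesses to each block are consecutive, so $Q_1=nK$. The work is $nhH+O(nhK)$. Choose $H$, independently of $n$, so that $T_1\le(1+\varepsilon)nhH$.

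To bound the span, give rank $2\ell-1$ to the chains $Z_\ell$ and to the touches of the nodes $s_\ell$. Give rank $2\ell$ to the nodes $q_\ell$, $r_\ell$ and $a_{j,\ell}$, and rank $0$ to all others. No edge decreases rank. Within rank $0$ a path descends the spawn tree and has $O(k+K)$ nodes. Within an odd rank it follows at most one chain and then ascends, so it has $O(H+k)$ nodes. Within a positive even rank it moves only downward or from a first subtree to its sibling, and then along one group, so it has $O(k+K)$ nodes. Out-degrees are at most $3$. Thus $T_\infty=O(h(k+K+H))=O(\log T_1)$.

\emph{Dependencies.} For each $\ell\ge1$ we use two facts.
\begin{itemize}
\item[(a)] In each group, a path runs through $a_{1,\ell-1},\dots,a_{K,\ell-1}$ and then through $Z_\ell$. A path also runs through $a_{1,\ell},\dots,a_{K,\ell}$.
\item[(b)] If group $g$ precedes group $g'$, a path runs from the end of $Z_\ell$ in $g$ to $a_{1,\ell}$ in $g'$.
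\end{itemize}
Fact (a) is immediate. For (b), take the smallest tree containing both groups. A path ascends from $g$ through $s_\ell$-nodes to the node $r_\ell$ of the first subtree, which is an input of the second. By induction, the input $p_\ell$ of a tree reaches $a_{1,\ell}$ in each of its groups, through $q_\ell$-nodes and $r_\ell$-nodes.

\emph{Misses.} Fix a schedule. Call a group \emph{$\ell$-fused} if its node $a_{1,\ell}$ is executed no later than the step of its node $a_{K,\ell-1}$. Suppose $g$ precedes $g'$ and $g'$ is $\ell$-fused. By (b) and (a), the chain $Z_\ell$ of $g$ ends before that of $g'$ begins. So the chains $Z_\ell$ of the $\ell$-fused groups run at disjoint times, and there are at most $T_P/H$ such groups.

In a group that is not $\ell$-fused, consider the end of the step that executes $a_{K,\ell-1}$. By (a), every $a_{j,\ell-1}$ has been executed and no $a_{j,\ell}$ has. The caches together hold at most $PC$ blocks. So for at least $K-PC\ge(1-\varepsilon)K$ values of $j$, block $j$ must be loaded between $a_{j,\ell-1}$ and $a_{j,\ell}$. These loads are distinct for distinct $\ell$, and distinct from the first load of each block. Hence
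\[
Q_P\ge nK+h(1-\varepsilon)K\Bigl(n-\frac{T_P}H\Bigr).
\]
Substituting $T_P=T_1/\sigma\le(1+\varepsilon)nhH/\sigma$ gives the result.
\end{proof}

On this family every polynomial in $T_\infty$ is $o(Q_1)$, and a scheduler with $T_P=O(T_1/P+T_\infty)$ has speedup $\Omega(P)$. Letting $P$ grow and $\varepsilon$ shrink shows that no constant smaller than $h+1$ can multiply $Q_1$ in Theorem~\ref{thm:main}. The last inequality of the proof is linear in $T_P$, so this also applies to expected time and misses.

\begin{corollary}\label{cor:two}
Fix $P$, $C$ and $\sigma>1$. There are computations with $T_\infty=O(\log T_1)$, in which each thread is touched at most twice and only within the subtree of its fork's continuation child, on which every schedule with speedup at least $\sigma$ incurs $\Omega(T_1)$ additional misses and $\Omega(T_1)$ deviations.
\end{corollary}

\begin{proof}
Take $h=1$ and $\varepsilon=(1-1/\sigma)/2$. Relay and tree threads are touched at most twice, and all others at most once, always in the stated subtree. Theorem~\ref{thm:lower} gives $Q_P-Q_1\ge\varepsilon Q_1=\Omega(T_1)$. If there are $D$ deviations, cutting the sequential order just before each of them and applying Lemma~\ref{lem:passes} gives $Q_P-Q_1\le C(D+1)$.
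\end{proof}

With a super final node added, these computations are structured in the sense of~\cite{HL}.

\section{Other Kinds of Computations}\label{sec:other}

We next recover the two bounds of Herlihy and Liu for ordered work stealing, each as part of a more general statement. We then ask whether scoping can replace the bound on arity.

\subsection{Local Touches and Bounded Width}

Call a touch edge a \emph{join} if its source lies in the task of the touching thread.

\begin{definition}
The \emph{width} of a computation is the maximum, over all nodes $v$, of the number of nodes outside $U_v$ that have a touch edge into $U_v$ that is neither redundant nor a join.
\end{definition}

Width counts the futures that a thread holds at one time and has either received from outside or will pass down. It is at least the arity. Local-touch computations have width $0$, since all their touch edges are joins.

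\begin{theorem}\label{thm:width}
On a computation of width $w$, ordered work stealing has
\[
\E[Q_P]\le(w+1)Q_1+O\bigl((w+1)^2CPT_\infty^2\bigr).
\]
If $w=0$, it has $O(PT_\infty^2)$ expected deviations.
\end{theorem}

\begin{proof}
Define $B$ and split threads as in Theorem~\ref{thm:main}. Make a singleton interval of each start and each tree ancestor of a start. There are at most $|B|T_\infty$ of these. The remaining nodes form at most $2|B|T_\infty$ subtrees $U_v$, none containing a start. If $v$ begins a thread, then $U_v$ is a task and is visited by at most $w+1$ sweeps, as before.

Otherwise $v$ lies on a split thread $t$, and each split thread has at most one such $v$. Cut $U_v$ just before each node $z\ne v$ of $t$ that is executed by a different sweep from its tree parent. In each resulting interval $I$, one sweep executes all the nodes of $t$. Let $x$ be the first node in $I$ of any other sweep. Then $x$ is not on $t$, so its tree parent and the whole task of its thread lie in $I$. By Lemma~\ref{lem:sweeps}, $x$ is enabled from before $I$, and hence along a touch edge that is neither redundant nor a join. If $v'$ is the first node of $I$, this edge enters $U_{v'}$ from outside. Distinct sweeps have distinct enablers, so at most $w+1$ sweeps visit $I$.

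It remains to count cuts. Let $y$ be the tree parent of a node $z$ at which we cut. Since $U_v$ has no start, claim $(*)$ shows that $y$ does not enable $z$. So $z$ is a touch and $y$ is not a fork. The nodes of $[t]$ after $y$ form $U_z$, and none of them is ready just after $y$ is executed. At that moment the sweep that executed $y$ holds only nodes after $[t]$, so it never returns to $[t]$. The cuts on $t$ are therefore no more numerous than the sweeps that visit $[t]$, of which there are at most $w+1+|B\cap[t]|$ by Lemma~\ref{lem:sweeps}.

Summing over split threads gives at most $(w+2)d|B|$ cuts, and hence at most $(w+5)|B|T_\infty$ intervals. Apply Lemmas~\ref{lem:passes} and~\ref{lem:steals}.
\end{proof}

\subsection{Single Touches}

Single-touch computations can have large arity. We show that their futures need not be counted, even when they occur within a larger computation. Define inductively a thread to be \emph{simple} if
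\begin{itemize}
\item it has exactly one outgoing touch edge, which runs from its last node to a DAG descendant of the continuation child of its fork, and
\item it touches only simple threads.
\end{itemize}
In a structured single-touch computation, every thread but the main one is simple.

\begin{theorem}\label{thm:single}
On a structured single-touch computation, ordered work stealing has $O(PT_\infty^2)$ expected deviations. On any computation in which each task has at most $h$ imports from threads that are not simple, it has $\E[Q_P]\le(h+1)\bigl(Q_1+O(CPdT_\infty^3)\bigr)$.
\end{theorem}

\begin{proof}
We adapt the deviation chains of~\cite{HL}. Let $t$ be a simple thread, $x$ its touch, and $u$ the continuation child of its fork. Suppose that $u$ is not a start and that $t$ contains no blocked touch.

After the fork, the first unexecuted node $y$ of $t$ stays in the same queue as $u$. Indeed, the nodes between $y$ and $u$ are tree descendants of $y$ and are not ready, so a steal that separated the two would make $u$ a start. Also, each node of $t$ enables the next. Thus $u$ is executed immediately after the last node of $t$, and is not a deviation. The tree parent of $x$ is $u$ or a descendant of $u$, so $x$ is not blocked.

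Hence if $x$ is blocked, either $u$ is a start or $t$ contains a blocked touch of another simple thread. Tracing back, we reach a simple thread whose fork has a start as its continuation child. Going forward from that start the chain is unique, because a simple thread has only one touch. The chain lies on a path of the DAG. So at most $ST_\infty$ touches of simple threads are blocked.

Consider a structured single-touch computation. A non-root node that is not the continuation child of a fork directly follows its tree parent in the sequential order. Unless it is a blocked touch, it becomes first in that parent's queue, where it cannot be stolen, and it is not a deviation. The continuation child of a fork is a deviation only if it is a start or the spawned thread contains a blocked touch. There are therefore at most $S+2ST_\infty$ deviations.

For the second claim, repeat the proof of Theorem~\ref{thm:main} with the blocked touches of simple threads added to $B$. No import from a simple thread enables a node in an unsplit task, and $|B|\le S+1+ST_\infty$. Lemma~\ref{lem:steals} completes both claims.
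\end{proof}

\subsection{Scoped Computations}

Under structured concurrency, a thread waits for its children before it ends. Their futures can be shared freely within its scope.

\begin{definition}
A computation is \emph{scoped} if every touch edge leaves the last node of a thread, every spawned thread is touched by its parent, and all touches of a thread lie in $U_u$, where $u$ is the continuation child of its fork.
\end{definition}

\begin{theorem}\label{thm:offline}
Every scoped computation, of any arity, has an offline schedule with $T_P\le2T_1/P+T_\infty$, with $O(PT_\infty^2)$ deviations, and with $Q_P\le Q_1+O(CPT_\infty^2)$.
\end{theorem}

\begin{proof}
Let $g=\lceil T_1/(PT_\infty)\rceil$, and call $v$ \emph{heavy} if $|U_v|>g$. The heavy nodes with no heavy child have disjoint subtrees, so there are at most $PT_\infty$ of them. Hence there are at most $PT_\infty^2$ heavy nodes. Partition the DAG into single heavy nodes and maximal subtrees with no heavy node. This gives $O(PT_\infty^2)$ intervals of at most $g$ nodes each, and the dependencies among them are acyclic.

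If $v$ lies on thread $t$, scoping implies that every node of $U_v$ reaches the last node of $t$, and that every edge leaving $U_v$ leaves from that node. So for any chain of dependent intervals, some path of the DAG meets all of them. Such a chain has at most $T_\infty$ intervals and at most $gT_\infty$ nodes.

Treat each interval as one sequential job. Greedy list scheduling takes at most the total work divided by $P$, plus the length of the longest chain~\cite{Graham}. This is at most $T_1/P+gT_\infty\le2T_1/P+T_\infty$. Each interval is executed in one pass, so Lemma~\ref{lem:passes} gives the other bounds.
\end{proof}

This schedule knows which subtrees are large. An online scheduler must find them by executing nodes, and it may have to search the same data many times.

\begin{theorem}\label{thm:online}
Fix integers $c\ge2$, $h\ge16c$, $P$ and $C$, and an online scheduler, possibly randomized. There is an infinite family of scoped computations of arity at most $h$, with $T_\infty^{c-1}=o(Q_1)$, each of which satisfies
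\[
\E[T_P]=\Omega(T_1/h^c)\qquad\text{or}\qquad \E[Q_P]\ge\frac{h}{128c^2}\,Q_1 .
\]
The constant in the $\Omega$ is absolute.
\end{theorem}

\begin{proof}
Let $K=8cPC$ and $H=chK$. For a large integer $m$, put $K_j=Km^{j-1}$. We construct random tasks $A_0,\dots,A_c$, and the computation is $A_c$. The task $A_0$ is a thread of $H$ nodes with no memory accesses.

\emph{Construction.} For $j\ge1$, the top thread of $A_j$ spawns, for $i=1,\dots,m$ in turn, the \emph{gates} $g_{i,1},\dots,g_{i,h}$ and then a \emph{job} $J_i$. It ends by touching all these threads. Each job has a uniformly random \emph{color} in $\{1,\dots,h\}$.

Gate $g_{i,\ell}$ has four nodes. The first is empty, the second touches $g_{i,\ell-1}$, and the third touches $g_{i-1,\ell}$. The fourth touches $J_{i-1}$ if that job has color $\ell$. A node with nothing to touch is empty.

Job $J_i$, of color $\lambda$, is a balanced binary fork-join tree with $K_j$ leaf threads, called \emph{probes}. Each probe has its own memory block, named independently of the random choices. It consists of nodes
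\[
b_0,\ z_1,\ b_1,\ \dots,\ z_\lambda,\ b_\lambda
\]
followed by an empty last node. Each $b_\ell$ accesses the probe's block, and for $\ell\ge1$ it touches $g_{i,\ell}$. The nodes $z_\ell$ are empty, with one exception. In one uniformly random probe $\pi$, node $z_\lambda$ is replaced by nodes that spawn a fresh copy of $A_{j-1}$ and then touch it. All random choices are independent.

\emph{Parameters.} The computation is scoped. A gate has at most three imports, a copy of $A_{j-1}$ has none, and a job or any subtree of its probes has at most $h$. There are $m^c$ copies of $A_0$, and $Km^c$ probes at each of the $c$ levels. So $T_1=Hm^c+O(chKm^c)=O(Hm^c)$. In the sequential order the accesses to a block are interrupted at most once, so
\[
cKm^c\le Q_1\le2cKm^c .
\]

Consider a path within a copy of $A_j$. The second indices of the gates that it meets at this level never decrease. If it leaves a job of color $\lambda$ for a gate, that gate has index $\lambda$. It can pass from a gate to the copy of $A_{j-1}$ in a job only if the gate's index is smaller than the job's color. So it meets at most $h$ copies of $A_{j-1}$. Outside those copies its length is $O(m\log m)$, treating $c,h,P,C$ as constants. Thus $T_\infty=O(m\log m)$, and $T_\infty^{c-1}=o(Q_1)$.

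\emph{The cost of searching one job.} Call a job $J=J_i$ of color $\lambda$ at level $j$ \emph{early} if a node of its copy of $A_{j-1}$ is executed no later than the step in which $g_{i,\lambda}$ ends. Let $q(J)$ be the number of misses on the blocks of its $K_j$ probes. We claim that
\begin{equation}\label{eq:early}
\Pr[J\text{ is early}]\le\frac1{4c}+\frac{16c}{hK_j}\,\E[q(J)].
\end{equation}

Fix the scheduler's coins and all random choices except the pair $(\lambda,\pi)$ of $J$. Consider a \emph{reference run} on the computation in which the probes of $J$ all continue to $b_h$, none of them spawns anything, and no gate touches $J$. Let $\tau_\ell$ be the step in which $g_{i,\ell}$ ends in this run, so that $\tau_1<\dots<\tau_h$. Let $N_\ell$ be the set of probes of $J$ that have executed $b_{\ell-1}$ by the end of step $\tau_\ell$.

The scheduler cannot distinguish the real computation from the reference until one of the following is exposed: node $z_\lambda$ of probe $\pi$, the node after some $b_\lambda$ in $J$, or the fourth node of $g_{i+1,\lambda}$. The last two are exposed only after $g_{i,\lambda}$ ends. The first is exposed only when $\pi$ executes $b_{\lambda-1}$. The two runs therefore agree through step $\tau_\ell$ if $\lambda>\ell$, and also if $\lambda=\ell$ and $\pi\notin N_\ell$.

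By the second case, $J$ can be early only if $\pi\in N_\lambda$. Hence
\[
\Pr[J\text{ is early}]\le\frac1{hK_j}\sum_{\ell=1}^h|N_\ell| .
\]
By the first case, if $\lambda>\ell$ then after step $\tau_\ell$ every probe in $N_\ell$ has executed $b_{\ell-1}$ but not $b_\ell$. All but at most $PC$ of their blocks must be loaded between these two accesses. Hence
\[
\E[q(J)]\ge\sum_{\ell=1}^h\frac{h-\ell}h\,\max(|N_\ell|-PC,\,0).
\]
At most $\lceil h/(16c)\rceil\le h/(8c)$ indices have $(h-\ell)/h<1/(16c)$. Bounding $|N_\ell|$ by $K_j$ for these, and using the last inequality for the others, we get
\[
\sum_{\ell=1}^h|N_\ell|\le\frac{hK_j}{8c}+hPC+16c\,\E[q(J)].
\]
Since $PC/K_j\le1/(8c)$, averaging over the choices we fixed proves~\eqref{eq:early}.

\emph{The cost of not searching.} A job at level $j$ contains $m^{j-1}$ copies of $A_0$, and there are $m^{c-j+1}$ such jobs. By~\eqref{eq:early}, the expected number of copies of $A_0$ that lie in some early job is at most
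\[
\frac{m^c}4+\frac{16c}{hK}\,\E[Q_P].
\]
If $\E[Q_P]\ge hKm^c/(64c)$, then some fixed computation in our distribution satisfies the second alternative of the theorem. Otherwise, in expectation at least $m^c/2$ copies of $A_0$ lie in no early job.

Classify these copies by the colors of the $c$ jobs that contain them. There are $h^c$ classes. Two copies in one class lie in jobs $J_i$ and $J_{i'}$ of some common copy of $A_j$, with $i<i'$ and the same color $\lambda$. Gate $g_{i',\lambda}$ ends after all of $J_i$, and $J_{i'}$ is not early, so the two copies run at disjoint times. Taking the largest class gives $\E[T_P]\ge Hm^c/(2h^c)$. Some fixed computation then satisfies the first alternative.
\end{proof}

Take $c=4$, so that the additive terms in Theorems~\ref{thm:main} and~\ref{thm:offline} are $o(Q_1)$. If $P$ is a large enough multiple of $h^4$, a scheduler with linear speedup cannot satisfy the first alternative. The best online factor for scoped computations of arity $h$ is then $\Theta(h)$, although the offline factor is $1$.

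\section{Conclusions}\label{sec:conclusions}

Futures can be shared among any number of threads at a bounded cost in cache locality, provided that no task receives many of them. With ideal private caches, ordered work stealing multiplies the sequential misses by at most $h+1$ and adds a term that does not grow with the work. On large machines, no scheduler with linear speedup can guarantee a smaller factor. The single-touch restriction of Herlihy and Liu therefore cannot be relaxed even to two touches if the overhead must be purely additive, but it can be replaced by a bound on arity if a constant factor is acceptable.

Several questions remain. We have not shown that the additive term in Theorem~\ref{thm:main} is tight. Our bound for LRU needs larger caches, and we have not counted coherence misses. It would also be useful to implement the ordered queues with constant amortized overhead, so that the bound on steps becomes a bound on running time.

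\begin{thebibliography}{99}

\bibitem{ABB} U.~A. Acar, G.~E. Blelloch, and R.~D. Blumofe. The data locality of work stealing. \emph{Theory of Computing Systems}, 35(3), 2002.

\bibitem{ABP} N.~S. Arora, R.~D. Blumofe, and C.~G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. In \emph{SPAA}, 1998.

\bibitem{BG} G.~E. Blelloch and P.~B. Gibbons. Effectively sharing a cache among threads. In \emph{SPAA}, 2004.

\bibitem{BGM} G.~E. Blelloch, P.~B. Gibbons, and Y.~Matias. Provably efficient scheduling for languages with fine-grained parallelism. \emph{Journal of the ACM}, 46(2), 1999.

\bibitem{BR} G.~E. Blelloch and M.~Reid-Miller. Pipelining with futures. In \emph{SPAA}, 1997.

\bibitem{BL} R.~D. Blumofe and C.~E. Leiserson. Scheduling multithreaded computations by work stealing. \emph{Journal of the ACM}, 46(5), 1999.

\bibitem{CR} R.~Cole and V.~Ramachandran. Bounding cache miss costs of multithreaded computations under general schedulers. arXiv:1705.08350, 2017.

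\bibitem{FS} M.~Frigo and V.~Strumpen. The cache complexity of multithreaded cache oblivious algorithms. \emph{Theory of Computing Systems}, 45(2), 2009.

\bibitem{Graham} R.~L. Graham. Bounds on multiprocessing timing anomalies. \emph{SIAM Journal on Applied Mathematics}, 17(2), 1969.

\bibitem{GNS} Y.~Gu, Z.~Napier, and Y.~Sun. Analysis of work-stealing and parallel cache complexity. arXiv:2111.04994, 2021.

\bibitem{Halstead} R.~H. Halstead, Jr. Multilisp: A language for concurrent symbolic computation. \emph{ACM Transactions on Programming Languages and Systems}, 7(4), 1985.

\bibitem{HS} D.~Hendler and N.~Shavit. Non-blocking steal-half work queues. In \emph{PODC}, 2002.

\bibitem{HL} M.~Herlihy and Z.~Liu. Well-structured futures and cache locality. In \emph{PPoPP}, 2014. arXiv:1309.5301.

\bibitem{LF} R.~E. Ladner and M.~J. Fischer. Parallel prefix computation. \emph{Journal of the ACM}, 27(4), 1980.

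\bibitem{Narlikar} G.~J. Narlikar. Scheduling threads for low space requirement and good locality. In \emph{SPAA}, 1999.

\bibitem{SXL} K.~Singer, Y.~Xu, and I-T.~A. Lee. Proactive work stealing for futures. In \emph{PPoPP}, 2019.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. Amortized efficiency of list update and paging rules. \emph{Communications of the ACM}, 28(2), 1985.

\bibitem{SBGH} D.~Spoonhower, G.~E. Blelloch, P.~B. Gibbons, and R.~Harper. Beyond nested parallelism: Tight bounds on work-stealing overheads for parallel futures. In \emph{SPAA}, 2009.

\bibitem{TGT} M.~Tchiboukdjian, N.~Gast, and D.~Trystram. Decentralized list scheduling. \emph{Annals of Operations Research}, 207, 2013.

\end{thebibliography}

\end{document}
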